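\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ab}{\bar\alpha}

\title{A Short Convergence Proof for Q-Learning the Indexes of\\
Multi-Action Restless Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-action restless multi-armed bandits (RMABs) model the division of a
budget among independent Markov processes. Killian, Biswas, Shah and Tambe
introduced MAIQL, a two-timescale Q-learning algorithm, and their main theorem
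says that it converges to the multi-action indexes. However, their proof rests
on ODE theorems for average-reward Q-learning, asynchronous updates,
two-timescale tracking and stability. We give a short, self-contained proof
that needs none of these. We write down a norm in which the mean Q-update
contracts, and remove noise and asynchrony by one change of variable. One
scalar recursion, applied on each timescale, then gives boundedness and
convergence together. Finally, we examine the conventions on sampling and ties
that the original proof uses or inherits, and show that the theorem is false
without them.
\end{abstract}

\noindent\textbf{Keywords:} Multi-action Restless Bandits; Q-learning;
Stochastic Approximation

\section{Introduction}

In a \emph{restless multi-armed bandit} (RMAB), a planner repeatedly divides a
limited budget among processes that evolve whether or not they receive
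attention \cite{whittle}. In the \emph{multi-action} version, each process can
be served at several levels of effort. A standard policy gives every state and
level an \emph{index} and spends the budget where the indexes are largest
\cite{glazebrook,hodge}. When the dynamics are unknown, the indexes must be
learned. Killian et al.~\cite{killian} proposed Multi-action Index Q-learning
(MAIQL) for this purpose, and their main theorem asserts that it converges.

Their appendix gives a high-level argument and refers to Avrachenkov and
Borkar~\cite{ab} for the complete proof. That proof in turn uses the ODE
analysis of average-reward Q-learning \cite{abb}, the theories of asynchronous
and two-timescale stochastic approximation \cite{borkar98,borkar97}, and a
separate criterion for boundedness of the iterates \cite{lb}. We replace this
chain by a direct argument, whose deepest tools are Banach's fixed point theorem
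and the convergence of $L^2$-bounded martingales. Our contributions are as
follows.

\begin{enumerate}[leftmargin=*]
\item \textbf{We give an explicit norm in which the mean Q-update contracts.}
The existence, uniqueness, Lipschitz continuity and growth of the optimal
Q-values all follow from this one inequality.
\item \textbf{We prove boundedness and convergence in one pass.} All errors are
measured against the running maximum of the iterates. There is no continuous
time, no limiting ODE and no separate stability analysis.
\item \textbf{We make the implicit hypotheses explicit.} The statement in
\cite{killian} does not specify how samples are drawn. We cover both the
synchronous recursion analyzed in its appendix and asynchronous updates under
the conditions of \cite{ab}. Examples show that such conditions are needed.
\end{enumerate}

\section{Related Work}

Whittle~\cite{whittle} introduced indexes for two actions, and Glazebrook et
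al.~\cite{glazebrook,hodge} extended them to several. Avrachenkov and
Borkar~\cite{ab} learn Whittle indexes by coupling a slow index update to the
relative value iteration Q-learning of Abounadi et al.~\cite{abb}. Their
argument, as adapted in \cite{killian}, is the only earlier proof of the theorem
that we know.

The underlying theory has since been strengthened. Yu et al.~\cite{yws} observed
that the boundedness of the asynchronous iterates in \cite{abb} relied on an
unproved assertion, and supplied a proof. Mahadevan et al.~\cite{mahadevan}
prove stability on two timescales under Markovian noise, controlling the fast
iterate by the running maximum of the slow one. Both works use the ODE method.
Our normalization by a running maximum is close to \cite{mahadevan}, and
rescaling of this kind goes back to Tsitsiklis~\cite{tsitsiklis}.

Closest to our contraction lemma is the work of Chen et al.~\cite{ccsw}. Under
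the same reachability assumption, they show that the Bellman operator of a lazy
version of the MDP contracts in a seminorm, defined by a supremum over
multi-step policies. Our norm has a closed form and is checked by a one-step
calculation. Its geometric weights adapt those of Tseng~\cite{tseng} from single
coordinates to differences of coordinates.

Our change of variable is an instance of the perturbed state method \cite{ky}.
It uses a classical splitting of errors into a telescoping part and a small part
\cite{wck}. That local clocks asymptotically run at equal speeds is due to
Borkar~\cite{borkar98}. We prove everything that we use from these ideas.

\section{Preliminaries and Notations}

Each index is learned by its own recursion, so we fix one arm. It has a finite
state set $\cS$ and actions $\cA=\{a_0,\dots,a_{M-1}\}$ with costs
$c_0<\dots<c_{M-1}$; the setting of MAIQL in \cite{killian} is $c_j=j$. For a
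\emph{pair} $i\in\cI=\cS\times\cA$, let $r(i)$ be its reward, $c(i)$ the cost of
its action, and $T(i,x)$ the probability of moving to state $x$. For
$Q\in\mathbb{R}^{\cI}$, let $V_Q(x)=\max_aQ(x,a)$ and let $f(Q)$ be the mean of
the entries of $Q$. Given a charge $\lambda$ per unit of cost, put
\begin{equation}\label{eq:h}
h(Q,\lambda)(i)=r(i)-\lambda c(i)+\sum_xT(i,x)V_Q(x)-f(Q)-Q(i).
\end{equation}
The map $h$ is Lipschitz. The equation $h(Q,\lambda)=0$ is the average-reward
Bellman equation, with the free additive constant in $Q$ chosen to make $f(Q)$
the gain. We will see that it has exactly one solution, $Q_\lambda$. Products of
vectors are taken entrywise, $\one$ is the all-ones vector, and
$u^+=\max(u,0)$.

\section{Algorithm: MAIQL}

Fix a state $s$ and an action $a_j$ with $j\ge1$, and define the \emph{gap}
\[
g(\lambda)=Q_\lambda(s,a_j)-Q_\lambda(s,a_{j-1}).
\]

\begin{definition}[Multi-action indexability]\label{def:indexable}
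The arm is indexable if, for each $k\ge1$, the set of states where spending at
least $c_k$ is optimal shrinks from $\cS$ to $\varnothing$ as $\lambda$ runs
over the real line.
\end{definition}

\begin{definition}[Multi-action index]
The index $\lambda^*=\lambda^*_{s,a_j}$ is the charge at which $a_j$ and
$a_{j-1}$ are equally good in state $s$.
\end{definition}

Killian et al.\ write the index both as $\inf\{\lambda:g(\lambda)\le0\}$ and as
the solution of $g(\lambda)=0$, and their proof invokes indexability in the form
\begin{equation}\label{eq:sign}
g(\lambda)>0\ \text{ for }\lambda<\lambda^*,\qquad
g(\lambda)<0\ \text{ for }\lambda>\lambda^*.
\end{equation}
We understand indexability in the same way. We will use only that $g$ has no
root other than $\lambda^*$.

\subsection{Algorithm}

At step $t=0,1,\dots$, a nonempty set $Y_t$ of pairs is selected, possibly
depending on the past and on other arms. Online learning takes $Y_t$ to be the
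current pair, and \emph{synchronous} learning takes $Y_t=\cI$. Let $\cF_t$ be
the history up to and including this selection. For each $i\in Y_t$ we observe a
next state $s'_t(i)$, whose law given $\cF_t$ is $T(i,\cdot)$.

The step sizes are $\alpha(t)>0$ and $\gamma(t)\ge0$. The \emph{local clock}
$\nu(i,t)$ counts the steps $u<t$ with $i\in Y_u$. Put
$\alpha_t(i)=\alpha(\nu(i,t))$ if $i\in Y_t$, and $\alpha_t(i)=0$ otherwise.
Starting from $Q^0=0$ and $\lambda^0=0$, MAIQL performs a fast
\textbf{Q-update} and a slow \textbf{$\lambda$-update}:
\begin{align}
Q^{t+1}(i)&=Q^t(i)+\alpha_t(i)\bigl[r(i)-\lambda^tc(i)+V_{Q^t}(s'_t(i))
 -f(Q^t)-Q^t(i)\bigr],\label{eq:Q}\\
\lambda^{t+1}&=\lambda^t+\gamma(t)\bigl[Q^t(s,a_j)-Q^t(s,a_{j-1})\bigr].
 \label{eq:lam}
\end{align}

\subsection{Theoretical Guarantees}

The assumptions are listed in Appendix~\ref{app:proof}.
Assumptions~\ref{as:uni}--\ref{as:rel} are those of \cite{killian}, and
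Assumption~\ref{as:sample} records the sampling models behind their proof.

\begin{restatable}{theorem}{Main}\label{thm:main}
Under Assumptions~\ref{as:uni}--\ref{as:sample}, almost surely, the iterates of
MAIQL are bounded, $Q^t-Q_{\lambda^t}\to0$, and every limit point of $\lambda^t$
lies between the least and the greatest root of $g$. In particular, if the arm
is multi-action indexable, so that \eqref{eq:sign} holds, then
$\lambda^t\to\lambda^*_{s,a_j}$ almost surely.
\end{restatable}

\begin{proof}[Proof Sketch]
Let $m_t$ be one plus the largest size of the iterates up to time $t$.

\textbf{At the fast timescale:} After a correction of size $o(m_t)$, the
Q-update is a contraction toward $Q_{\lambda^t}$ with a negligible error. Hence
$Q^t=Q_{\lambda^t}+o(m_t)$.

\textbf{At the slow timescale:} The drift of $\lambda^t$ is therefore
$g(\lambda^t)+o(m_t)$, which in the indexable case gives
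$\lambda^t=\lambda^*+o(m_t)$. So the iterates have size $O(1)+o(m_t)$. This
forces $m_t$ to be bounded, and every $o(m_t)$ becomes $o(1)$.
\end{proof}

The complete proof is in Appendix~\ref{app:proof}.

\subsection{MAIQL Limitations}

Assumptions~\ref{as:uni}--\ref{as:rel} alone cannot give convergence. They allow
a state that is never visited, and its index estimates then stay at $0$.
Appendix~\ref{app:examples} shows that neither of the other two sampling
conditions of \cite{ab} can be dropped, even when every pair is updated with
positive frequency. It also shows that if $g$ may vanish on an interval, then
$\lambda^t$ need not converge to $\inf\{\lambda:g(\lambda)\le0\}$.

Like the original result, Theorem~\ref{thm:main} concerns the recursion
\eqref{eq:Q}--\eqref{eq:lam}. We do not claim that the replay buffer and
decaying exploration rate used in the experiments of \cite{killian} fit the
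sampling model.

\section{Conclusion}

The convergence of MAIQL follows from an explicit contraction, a change of
variable and a scalar recursion. The proof uses neither equally spaced costs nor
$\sum_t\gamma(t)^2<\infty$, and it works from any initial values. It allows
random adapted $\gamma(t)$, so the index may run on its own local clock. It also
covers rewards discounted by $\beta<1$, where Lemma~\ref{lem:contract} is
immediate with the maximum norm and $\kappa=1-\beta$.

\appendix

\section{Proof of Convergence for MAIQL}\label{app:proof}

We list the assumptions, prove three lemmas, and then prove the theorem.

\begin{assumption}[Uni-chain Property]\label{as:uni}
For some state $s_0$, every stationary policy has a positive probability of
reaching $s_0$ from every starting state.
\end{assumption}

\begin{assumption}[Asynchronous Update Step-Size]\label{as:async}
For each $x\in(0,1)$ we have $\alpha(\lfloor xt\rfloor)=O(\alpha(t))$, and
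$\sum_{n\le yt}\alpha(n)\big/\sum_{n\le t}\alpha(n)\to1$ uniformly in
$y\in[x,1]$.
\end{assumption}

\begin{assumption}[Relative Step-Size]\label{as:rel}
Both $\alpha$ and $\gamma$ have infinite sum and finite sum of squares, and
$\gamma(t)=o(\alpha(t))$.
\end{assumption}

For $L>0$, let the \emph{window} $W(t,L)$ be the shortest interval of steps
starting at $t$ on which $\sum_u\alpha(u)\ge L$.

\begin{assumption}[Sampling]\label{as:sample}
Either the updates are synchronous, or the following hold almost surely for all
pairs $i,i'$:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $\liminf_t\nu(i,t)/t>0$;
\item $\alpha(t)$ is eventually nonincreasing;
\item for each $L>0$, the ratio
$\sum_{u\in W(t,L)}\alpha_u(i)\big/\sum_{u\in W(t,L)}\alpha_u(i')$ has a limit
as $t\to\infty$.
\end{enumerate}
\end{assumption}

\noindent Condition (a) is the frequent sampling condition of \cite{ab}.
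Conditions (b) and (c) are part of hypothesis (C1) there, up to vanishing end
terms in the sums. Assumptions~\ref{as:async} and~\ref{as:sample} enter the
proof only through Lemma~\ref{lem:clock}.

\begin{lemma}[Contraction]\label{lem:contract}
There are a norm $\|\cdot\|$ on $\mathbb{R}^{\cI}$ and a $\kappa>0$ such that,
for all $Q,Q',\lambda$ and $0\le\delta\le\frac12$,
\[
\bigl\|Q-Q'+\delta\bigl(h(Q,\lambda)-h(Q',\lambda)\bigr)\bigr\|
\le(1-\kappa\delta)\|Q-Q'\|.
\]
Consequently $h(\cdot,\lambda)$ has a unique zero $Q_\lambda$, which is
Lipschitz in $\lambda$, and $g(\lambda)+(c_j-c_{j-1})\lambda$ is bounded.
\end{lemma}

\begin{proof}
List the states as $s_0,s_1,\dots$ so that, for $k\ge1$, every action at $s_k$
can lead to an earlier state. The list can be built greedily. If it could not be
extended, every unlisted state would have an action that avoids all listed
states, contradicting Assumption~\ref{as:uni}. Let $\ell(i)$ be the least $k$
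with $T(i,s_k)>0$, so that $\ell(s_k,a)<k$ for $k\ge1$. Let $3\theta$ be the
smallest positive transition probability, let $\kappa=\theta^{2|\cS|}$, and
define
\[
p(e)=\max_{i,i'}\frac{|e(i)-e(i')|}{1-\theta^{1+\ell(i)+\ell(i')}},
\qquad \|e\|=p(e)+\kappa|f(e)|.
\]
The seminorm $p$ vanishes only on constant vectors, so $\|\cdot\|$ is a norm.

Put $e=Q-Q'$, $v=V_Q-V_{Q'}$ and $y(i)=\sum_xT(i,x)v(x)$. The vector to be
bounded is
\[
e'=(1-\delta)e+\delta y-\delta f(e)\one .
\]
Each $v(x)$ lies between $\min_ae(x,a)$ and $\max_ae(x,a)$. Hence any two
entries of $e$, $v$ and $y$ differ by at most $P:=p(e)$. Fix $i,i'$ and let
$\omega=\theta^{1+\ell(i)+\ell(i')}\ge2\kappa$. We claim that
\begin{equation}\label{eq:claim}
|e'(i)-e'(i')|\le(1-\omega-\delta\omega)P.
\end{equation}

If $\ell(i)=\ell(i')=0$, both $y(i)$ and $y(i')$ put weight at least
$3\theta=3\omega$ on $v(s_0)$. Then $|y(i)-y(i')|\le(1-3\omega)P$, which
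together with $|e(i)-e(i')|\le(1-\omega)P$ gives \eqref{eq:claim}.

Otherwise, by symmetry, let $\ell(i)>0$. Every pair at the state $s_{\ell(i)}$
has a smaller value of $\ell$ than $i$, so
$|v(s_{\ell(i)})-e(i')|\le(1-\omega/\theta)P$. This state has weight at least
$3\theta$ in $y(i)$, so $|y(i)-e(i')|\le(1-3\omega)P$. Now
\[
e'(i)-e'(i')=(1-2\delta)[e(i)-e(i')]+\delta[y(i)-e(i')]+\delta[e(i)-y(i')]
\]
has absolute value at most
$[(1-2\delta)(1-\omega)+\delta(1-3\omega)+\delta]P$, which is
\eqref{eq:claim}.

By \eqref{eq:claim}, $p(e')\le(1-2\kappa\delta)P$. Also
$|f(e')|=|(1-\delta)f(e)+\delta f(y-e)|\le(1-\delta)|f(e)|+\delta P$. Together
these give $\|e'\|\le(1-\kappa\delta)\|e\|$.

For the consequences, take $\delta=\frac12$. Banach's theorem gives the unique
zero $Q_\lambda$, and the triangle inequality gives
\[
\kappa\|Q-Q_\lambda\|\le\|h(Q,\lambda)\|\qquad\text{for all }Q.
\]
For $Q=Q_\mu$ the right side is $|\lambda-\mu|\,\|c\|$, which is the Lipschitz
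bound. For $Q=-\lambda c+\rho\one$, with $\rho$ chosen so that
$f(Q)=\max_i(-\lambda c(i))$, we have $h(Q,\lambda)=r$. So $Q_\lambda$ is within
$\|r\|/\kappa$ of this $Q$, which gives the claim about $g$.
\end{proof}

\begin{lemma}[Common clock]\label{lem:clock}
Let $\ab_t=f(\alpha_t)$ be the mean step size at step $t$. Almost surely,
$\ab_t=\Theta(\alpha(t))$, and there are vectors $b_t\to0$ with
\[
\alpha_t=\ab_t\one+b_{t+1}-b_t+o(\ab_t).
\]
\end{lemma}

\begin{proof}
For synchronous updates take $b_t=0$. Otherwise (a) gives an $x\in(0,1)$ with
$xt\le\nu(i,t)\le t$ for all $i$ and all large $t$. By (b) and
Assumption~\ref{as:async}, for large $t$,
\[
\alpha(t)\le\alpha(\nu(i,t))\le\alpha(\lfloor xt\rfloor)=O(\alpha(t)),
\qquad
\sum_{u<t}\alpha_u(i)=\sum_{n<\nu(i,t)}\alpha(n)\sim\sum_{n\le t}\alpha(n).
\]
The first relation gives $\ab_t=\Theta(\alpha(t))$, because $Y_t$ is nonempty.
The second shows that every limit in (c) equals $1$, by summing over consecutive
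windows (Stolz--Ces\`aro).

We can therefore cut time into consecutive windows, letting $L$ decrease to $0$
so slowly that the ratios in (c) along these windows still tend to $1$. For each
$i$ there are then numbers $\varepsilon_u\to0$, constant on each window, such
that $\alpha_u(i)-(1+\varepsilon_u)\ab_u$ sums to zero over each window. Let
$b_t(i)$ be the sum of these terms over $u<t$. Only the current window $W$
contributes, so $b_t(i)=O(\sum_{u\in W}\alpha(u))\to0$.
\end{proof}

\begin{lemma}[Scalar recursion]\label{lem:scalar}
Let $m_t\ge1$ be nondecreasing, and let $0\le\delta_t\to0$ with
$\sum_t\delta_t=\infty$. If $E_t\ge0$ and
$E_{t+1}\le(1-\delta_t)E_t+\delta_t\,o(m_t)$ for large $t$, then $E_t=o(m_t)$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$. For large $t$ we have
$(E_{t+1}-\varepsilon m_{t+1})^+\le(1-\delta_t)(E_t-\varepsilon m_t)^+$. Hence
$(E_t-\varepsilon m_t)^+\to0$.
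\end{proof}

\Main*

\begin{proof}
Let $m_t=1+\max_{u\le t}(\|Q^u\|+|\lambda^u|)$ and $h_t=h(Q^t,\lambda^t)$, so
that $h_t=O(m_t)$. Write \eqref{eq:Q} as $Q^{t+1}=Q^t+\alpha_t(h_t+w_t)$, where
\[
w_t(i)=V_{Q^t}(s'_t(i))-\sum_xT(i,x)V_{Q^t}(x)
\]
for $i\in Y_t$, and $w_t(i)=0$ otherwise. The vector $w_t/m_t$ is bounded by a
deterministic constant and has mean zero given $\cF_t$. Moreover,
$\sum_t\alpha_t(i)^2\le\sum_n\alpha(n)^2<\infty$. So the martingale
$\sum_{u<t}\alpha_uw_u/m_u$ is bounded in $L^2$ and converges almost surely.
Subtracting its limit gives vectors $z_t\to0$ with
\[
\alpha_tw_t=(z_{t+1}-z_t)m_t .
\]
Fix a sample path on which this and Lemma~\ref{lem:clock} hold. The rest of the
proof is deterministic.

\smallskip
\textbf{At the fast timescale.} We have $\alpha_t(i)\le|\cI|\,\ab_t$ and
$\gamma(t)=o(\ab_t)$. So one step changes $Q^t$ and $\lambda^t$, and therefore
also $h_t$ and $m_t$, by $O(\ab_tm_t)$. Define the corrected iterate
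\[
R^t=Q^t-b_th_t-z_tm_t=Q^t+o(m_t).
\]
The noise cancels in its increments:
\begin{align*}
R^{t+1}-R^t
&=(\alpha_t-b_{t+1}+b_t)h_t-b_{t+1}(h_{t+1}-h_t)-z_{t+1}(m_{t+1}-m_t)\\
&=\ab_th_t+o(\ab_tm_t)
 =\ab_t\,h(R^t,\lambda^t)+o(\ab_tm_t).
\end{align*}
Also $Q_{\lambda^{t+1}}-Q_{\lambda^t}=O(\gamma(t)m_t)=o(\ab_tm_t)$. Once
$\ab_t\le\frac12$, Lemma~\ref{lem:contract} with $Q'=Q_{\lambda^t}$ therefore
gives
\[
\|R^{t+1}-Q_{\lambda^{t+1}}\|
\le(1-\kappa\ab_t)\|R^t-Q_{\lambda^t}\|+o(\ab_tm_t).
\]
By Lemma~\ref{lem:scalar}, $R^t-Q_{\lambda^t}=o(m_t)$, and so
\begin{equation}\label{eq:track}
Q^t=Q_{\lambda^t}+o(m_t).
\end{equation}

\textbf{At the slow timescale.} By \eqref{eq:track}, the update \eqref{eq:lam}
reads
\[
\lambda^{t+1}=\lambda^t+\gamma(t)g(\lambda^t)+\gamma(t)\,o(m_t).
\]
By Lemma~\ref{lem:contract}, $g$ is Lipschitz and within a constant of a
strictly decreasing linear function. So it has a least root $\lambda_-$ and a
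greatest root $\lambda_+$. For the same reason, given $\mu>\lambda_+$, there is
an $\eta>0$ with $g(\lambda)\le-\eta(\lambda-\mu)$ for all $\lambda\ge\mu$. For
large $t$ the map $\lambda\mapsto\lambda+\gamma(t)g(\lambda)$ is increasing, so
it sends $(-\infty,\mu]$ into itself. Hence, for large $t$,
\[
(\lambda^{t+1}-\mu)^+\le(1-\eta\gamma(t))(\lambda^t-\mu)^++\gamma(t)\,o(m_t).
\]
Lemma~\ref{lem:scalar}, and the symmetric argument for any $\mu'<\lambda_-$,
give
\begin{equation}\label{eq:trap}
\mu'-o(m_t)\le\lambda^t\le\mu+o(m_t).
\end{equation}

\textbf{Removing the normalization.} By \eqref{eq:track}, \eqref{eq:trap} and
the Lipschitz continuity of $Q_\lambda$, there is a finite $K$ with
$\|Q^t\|+|\lambda^t|\le K+m_t/2$ for all $t$. Taking the running maximum gives
$m_t\le1+K+m_t/2$, so $m_t$ is bounded. The errors in \eqref{eq:track} and
\eqref{eq:trap} therefore tend to $0$. Since $\mu$ and $\mu'$ were arbitrary,
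all limit points of $\lambda^t$ lie in $[\lambda_-,\lambda_+]$. Under
\eqref{eq:sign}, this interval is the single point $\lambda^*_{s,a_j}$.
\end{proof}

\section{Counterexample Details}\label{app:examples}

These examples are not used in the proof. Each has two actions with costs $0$
and $1$ and deterministic transitions. Each satisfies
Assumptions~\ref{as:uni}--\ref{as:rel}, and each satisfies
Definition~\ref{def:indexable} because the gap at every state is nonincreasing
in $\lambda$.

\begin{example}[An interval of ties]
Let $a_k$ lead from $s$ to $x_k$, let $a_l$ lead from $x_k$ to
$y_{(k+l)\bmod2}$, and let $y_0$ and $y_1$ return to $s$. The reward is $1$ at
$y_1$ and $0$ elsewhere. The gaps at $y_k$, $x_0$ and $x_1$ are $-\lambda$,
$1-\lambda$ and $-1-\lambda$. At $s$ we have
$g(\lambda)=(-1-\lambda)^+-(\lambda-1)^+$, so
$\inf\{\lambda:g(\lambda)\le0\}=-1$. However, synchronous updates preserve the
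identities $Q^t(x_0,a_l)=Q^t(x_1,a_{1-l})$, $Q^t(s,a_0)=Q^t(s,a_1)$ and
$\lambda^t=0$.
\end{example}

\begin{example}[Dropping condition (b)]
Let $a_k$ lead from $s$ to $y_k$, and let $y_0$ and $y_1$ return to $s$. The
reward is $1$ at $y_1$ and $0$ elsewhere, so $g(\lambda)=1-\lambda$. Update the
six pairs cyclically. Take rapidly increasing times $t_k\ge e^{k^2}$, indexed by
$k\ge k_0$ with $k_0$ large. Let $\alpha(t)=\phi(t)/(t+1)$, where $\phi(t)=1$
before $t_{k_0}$ and $\phi(t)=\max(1,kt_k/t)$ on $[t_k,t_{k+1})$. Let $\gamma$
be constant with sum $3$ on each interval $J_k=[t_k,(1+k^{-1/2})t_k]$, and zero
elsewhere.

Assumption~\ref{as:async} holds because $t\phi(t)$ is nondecreasing and
$1\le\phi(t)=o(\log t)$. Both step sequences are square summable and
$\gamma/\alpha=O(k^{-1/2})$ on $J_k$, so Assumption~\ref{as:rel} holds. The
cyclic order gives (a) and (c).

Between the intervals $J_k$ the charge $\lambda$ is frozen. If it stayed frozen,
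the proof above would give $Q^t\to Q_\lambda$. So we may choose each $t_k$ late
enough that $\|Q^{t_k}-Q_\lambda\|\le|\lambda-1|/k$, and that $\phi=1$ at the
local clock values, about $t/6$, used during $J_k$. The Q-steps on $J_k$ then
sum to $O(k^{-1/2})$, so the estimated gap stays at
$(1+O(k^{-1/2}))(1-\lambda^{t_k})$. Each $J_k$ thus multiplies $\lambda^t-1$ by
$-2+O(k^{-1/2})$, and $\lambda^t$ diverges.
\end{example}

\begin{example}[Dropping condition (c)]
Unbalanced updates are a known source of trouble in average-reward algorithms
\cite{bertsekas,az}, and the same is true here. Take $15$ states, let every
action lead to $s_0$, and let $r\equiv-1$, so that $g(\lambda)=-\lambda$. Let
$s\ne s_0$. Split the pairs into the block
$X=\{(s_0,a_0),(s_0,a_1),(s,a_0)\}$ and the block $Z$ of the other $27$. Put
$\alpha(t)=C/(t+K)$ and $\gamma(t)=\alpha(t)/\log(t+K)$. In round
$k=0,1,\dots$, sweep $K2^k$ times through $X$ and then $K2^k$ times through $Z$,
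one pair at a time. Conditions (a) and (b) hold. Choose $\eta>0$ small, then $C$
large, then the integer $K$ large.

Let $e=Q^t+\one$. An update moves $e(i)$ toward the target
$\zeta-\lambda^tc(i)$, where $\zeta=\max_ae(s_0,a)-f(e)$. Let $u$ and $v$ be the
means of $e$ on $X$ and $Z$, and let $v_k$ be the value of $v$ when round $k$
starts. Suppose that at that time $|u|\le3|v_k|$, $|\lambda^t|\le\eta|v_k|$, and
entries in the same block differ by at most $6\eta|v_k|$. This is true for
$k=0$, where $e=\one$.

While $\|e\|_\infty\le20|v_k|$, the choice of $K$ ensures that $\lambda^t$ moves
by at most $\eta|v_k|$ in the round, and that $\zeta$ moves by at most
$\eta|v_k|$ in a sweep. The bound $6\eta|v_k|$ therefore persists, and every
target is $\frac9{10}(u-v)+O(\eta|v_k|)$. A sweep of $X$ or of $Z$ with step
$\alpha$ thus performs, respectively,
\[
u\leftarrow u+\tfrac{\alpha}{10}\bigl(-9v-u+O(\eta|v_k|)\bigr),\qquad
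v\leftarrow v+\tfrac{19\alpha}{10}\bigl(\tfrac9{19}u-v+O(\eta|v_k|)\bigr),
\]
with absolute implied constants. In particular, $\|e\|_\infty$ never reaches
$20|v_k|$.

Each pair's steps in the round sum to at least $C\log2$. So the round ends with
\[
(u,v)=\bigl(-9,-\tfrac{81}{19}\bigr)v_k+O\bigl(\eta+2^{-C/10}\bigr)|v_k|.
\]
This gives $|v_{k+1}|\ge4|v_k|$ and restores the induction hypothesis. It also
gives $|Q^t(s,a_1)-Q^t(s,a_0)|\ge4^{k+1}$ at a time $t=O(2^k)$. By
\eqref{eq:lam}, the increments of $\lambda^t$ are unbounded.
\end{example}

\end{document}
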